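# Four or One? Near-Exact Fixed-Vector Certificates for Candidate Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that draws $K$ candidate actions and executes the critic's favorite loses value when the critic misranks them. Given an interval for each of $A$ action values, the smallest valid bound on this loss is the fixed-vector robust regret $R_K$. The candidate-exposure envelope bounds $R_K$ within a factor of four and is integrated in quadratic time. We replace four by $1+\varepsilon$, for every $\varepsilon>0$. Our certificate is deterministic and allows arbitrary proposals and intervals. For fixed $\varepsilon$ it uses $A\operatorname{polylog}A$ operations, uniformly in $K$. Two lower bounds complement this result at every fixed $K\ge2$. The envelope's factor four is sharp, so a different certificate is needed. Computing $R_K$ is strongly NP-hard, and a running time polynomial in both $A$ and $1/\varepsilon$ is impossible unless P = NP.

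## 1 Introduction

A common way to act with an offline critic is to sample several actions from a proposal and keep the one with the highest score. Before deploying such a policy, one would like to bound what its ranking errors can cost. Suppose the evidence consists of a confidence interval for each action value. A valid bound must then cover every value vector in the resulting box, so the best one is the largest expected loss over that box.

Anonymous (2027) approach this quantity through a relaxation in which an adversary may choose new values for each sampled set. Their main result, Theorem 2, evaluates the resulting exposure envelope in $O(A^2)$ operations and shows that it is at most four times the fixed-vector regret. It leaves open whether four is sharp and how hard the fixed-vector regret is to compute. We ask: *how much of this conservatism does efficient computation require?*

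No constant factor is required. We compute an upper bound within $1+\varepsilon$ of the fixed-vector regret in near-linear time. The guarantee is purely multiplicative. It needs no lower bound on proposal probabilities, interval widths, or the regret itself. We also show that the envelope can lose its full factor four, and that exact computation is hard even with two draws.

Our results concern the local problem with a known proposal and a rectangular uncertainty set. The dependence on $\varepsilon$ is large, and we report no experiments.

## 2 Related work

**Candidate selection.** Ghasemipour et al. (2021) introduce the Bellman operator for selection among $K$ samples. Huang et al. (2025) analyze best-of-$N$ selection with imperfect scores. The closest work is Anonymous (2027), from which we take the problem, the envelope, and the passage from local loss to return. Their factor-four inequality is also a step in our proof, since we charge every approximation error to the envelope.

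**General approximation methods.** On the vertices of the box, the loss is a nonnegative submodular function. The factor four therefore parallels the random-set guarantee of Feige et al. (2011). General submodular maximization gives a factor of two (Buchbinder et al., 2012; Buchbinder & Feldman, 2015), which is optimal with polynomially many value queries (Feige et al., 2011). For $K=2$, the problem is an instance of weighted Max 2-AND, where semidefinite programming gives a factor of about $1/0.874$ (Lewin et al., 2002; Brakensiek et al., 2022). These are the best earlier guarantees we know that apply to arbitrary proposals. We improve on both by using the geometry of the intervals.

**Regret and directed cuts.** With two draws and a uniform proposal, the loss is proportional to the regret of a fixed job sequence for total completion time. Its maximum is then an assignment problem (Daniels & Kouvelis, 1995). Our hardness result uses unequal probabilities. Alon et al. (2007) show that the largest directed cut of an acyclic digraph can contain barely a quarter of its arcs. Our sharpness example uses the sliding-window digraph and counting argument of Ai et al. (2023, Theorem 3.1). We add its realization by value intervals and its extension to every budget.

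**Loads on a path.** Our reformulation resembles unsplittable flow on a path, which is strongly NP-hard and has an approximation scheme (Bonsma et al., 2011; Grandoni et al., 2022). Here a convex cost replaces the capacities, and the answer can be a tiny difference between profit and cost. We borrow shifted hierarchical decompositions (Arora, 1998; Grandoni & Rothvoss, 2010), the use of an odd number of deterministic shifts (Chan, 1998), and rounded dynamic programming (Ibarra & Kim, 1975). The additional work is to make their errors small relative to that difference, uniformly in $K$.

## 3 Setup: What must a certificate bound?

Number the supported actions $1,\dots,A$ by increasing critic score $q_i$, with a fixed priority for ties. Their proposal probabilities are $\beta_i>0$. A menu $C$ consists of $K$ independent draws, and the policy selects its largest index $I$. Thus

$$
w_i:=\mathbb P(I=i)=F_i^K-F_{i-1}^K,\qquad F_i=\sum_{j\le i}\beta_j .
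$$

The loss under true values $v$ is $\ell_K(v)=\mathbb E[\max_{j\in C}v_j-v_I]$. For intervals $l_i\le v_i\le u_i$, the fixed-vector regret and the envelope are

$$
R_K=\max_{v\in[l,u]}\ell_K(v),\qquad
\Gamma_K=\mathbb E\max\bigl(\{0\}\cup\{u_j-l_I:j\in C,\ j\ne I\}\bigr).
$$

Anonymous (2027, Theorem 2) prove

$$
R_K\le\Gamma_K\le4R_K. \tag{1}
$$

The first inequality holds menu by menu. For the second, independent fair choices of endpoints realize a menu's worst pair with probability $1/4$. Both quantities vanish at $K=1$, so we assume $K\ge2$.

**A formula by levels.** Since $\ell_K$ is convex, a vertex of the box maximizes it. For $z\in\{0,1\}^A$, put $v_i=l_i+z_i(u_i-l_i)$ and $f(z)=\ell_K(v)$. A *level* is a number $t\in[\min_i l_i,\max_i u_i)$. Action $i$ is *active* at $t$ if $l_i\le t<u_i$. Define

$$
G_t=\sum_{i:\,l_i\le t}\beta_i,\qquad y_t(z)=\sum_{i\text{ active at }t}\beta_iz_i .
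$$

We call $y_t$ the *load*. The actions with $v_i\le t$ have mass $G_t-y_t(z)$, so

$$
f(z)=\int\mathbb P\bigl(v_I\le t<\max_{j\in C}v_j\bigr)\,dt
=\int\Bigl[\sum_{i:\,v_i\le t}w_i-(G_t-y_t(z))^K\Bigr]dt. \tag{2}
$$

The first term integrates to an affine function of $z$. The second is a convex cost of the load.

## 4 How much can the envelope lose?

A sharper analysis cannot improve (1), even for the symmetric intervals produced by a common error radius.

**Proposition 1 (Sharpness at every budget).** *For every $K\ge2$, the supremum of $\Gamma_K/R_K$ over instances with $R_K>0$ is four. This remains true when all intervals have the same width and are centered at the critic scores.*

The example is a long chain of overlapping intervals. An interior action should be high to beat its successors and low to lose to its predecessors. The envelope grants both, whereas a fixed vector must choose. Appendix A contains all proofs.

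## 5 Certificates without the factor four

We count arithmetic operations, comparisons, floors, and $\lfloor\log_2(\cdot)\rfloor$ at unit cost. As in Anonymous (2027), an integer power also counts as one operation. Charging for repeated squaring multiplies the cost by $O(\log K)$. The notation $\widetilde O$ hides powers of $\log(2/\varepsilon)$.

**Theorem 2 (Near-exact certificate).** *Given any proposal, critic order, box, budget $K$, and $\varepsilon\in(0,1]$, a deterministic algorithm returns $U$ with*

$$
R_K\le U\le(1+\varepsilon)R_K. \tag{3}
$$

*It also returns a product distribution on the vertices of the box whose expected loss is at least $(1-\varepsilon)R_K$. The number of operations is at most*

$$
2^{\widetilde O(\varepsilon^{-5})}\,A\,(\log_2 2A)^{\widetilde O(\varepsilon^{-4})}
\;\le\;2^{\operatorname{poly}(1/\varepsilon)}A^{1+o(1)}, \tag{4}
$$

*with constants independent of $K$, the proposal, and the box.*

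The proof has three parts. First, at levels where a menu is likely to contain many active actions, we omit the convex cost. Raising a small random fraction of the values makes that cost negligible.

Second, we stretch the remaining levels so that the nonlinear part of the cost is 1-Lipschitz in the load. We move each interval's endpoints to a grid. The spacing depends only on the length along which that action is *not* among the most probable active actions. This protects actions of very large mass, for which rounding relative to the whole interval could cost more than the entire regret.

Third, at any point and scale, only a bounded number of long intervals can need a much finer grid. Their combined load therefore has a short description, and a dynamic program optimizes over these descriptions.

### 5.1 Consequence for return

Consider a finite layered Markov decision process with layers $\mathcal S_h$ and discount $\gamma$. Let $Q_K$ and $J_K$ be the action values and return under optimal selection from each menu. Let $\pi$ select by the critic. Unrolling Proposition 3 of Anonymous (2027) gives

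$$
J_K-J(\pi)=\mathbb E_\pi\sum_h\gamma^h\,\ell_K\bigl(Q_K(S_h,\cdot)\bigr),
$$

where each loss uses that state's proposal and critic order. Applying (3) at every state gives the following.

**Corollary 3 (Return certificate).** *If each state's box contains $Q_K(s,\cdot)$, then*

$$
J_K-J(\pi)\le\sum_h\gamma^h\max_{s\in\mathcal S_h}U(s)
\le(1+\varepsilon)\sum_h\gamma^h\max_{s\in\mathcal S_h}R_K(s).
$$

The algorithm is deterministic, so adaptive reuse adds no failure probability.

## 6 Can the remaining slack be removed?

**Theorem 4 (Hardness of fixed-vector regret).** *For every fixed $K\ge2$, there is a polynomial $P$ such that approximating $R_K$ within a factor $1+1/P(A)$ is NP-hard. This holds even when the scores are the interval midpoints and every input number is a ratio of integers of magnitude at most $P(A)$.*

Thus exact computation is strongly NP-hard, and there is no fully polynomial approximation scheme unless P = NP. The reduction uses actions of known value to tune the selection probabilities. The loss then equals a constant minus the squared distance between the load and a prescribed target. Matching the target solves 3-Partition.

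## 7 Discussion and scope

The factor four is the exact worst-case price of choosing values separately for each menu. Efficient algorithms need not pay it: every fixed factor above one is attainable in near-linear time.

The constants in (4) are too large for direct use, and the envelope remains the simpler quantity to implement. We have not determined the best dependence on $\varepsilon$. Our certificate is nearly optimal for a given box, but it cannot recover dependence between action values that was lost in forming that box.

## A Complete proofs

Sections A.1–A.6 prove Theorem 2. In them, write $R=R_K$ and $\Gamma=\Gamma_K$, and set

$$
\theta=\varepsilon/6,\qquad k=\bigl\lceil(2/\theta)\ln(12/\theta)\bigr\rceil .
$$

Let $D$ be the least power of two with $D\ge208k/\theta$. Then $k\ge8$, $k=\widetilde O(\varepsilon^{-1})$, and $D=\widetilde O(\varepsilon^{-2})$.

### A.1 An error budget at each level

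Fix an order of the actions by decreasing mass $\beta_i$. At level $t$, the first $k$ active actions in this order are *heavy*, or all of them if there are fewer than $k$. The other active actions are *light*. Let $m_t$ be the total active mass and $r_t$ the total light mass. Put

$$
\lambda_t=K\bigl[G_t^{K-1}-(G_t-m_t)^{K-1}\bigr].
$$

Call $t$ *saturated* if $Kr_t/G_t>k$, and let $\mathcal T$ be the set of unsaturated levels. All these objects are constant on each of the $O(A)$ cells between consecutive interval endpoints.

Let $\rho_t$ be the probability that every action $j$ in the menu has $l_j\le t$ and that the menu contains two distinct active actions.

**Lemma 5.** *We have $\int\rho_t\,dt\le\Gamma$. At unsaturated levels, $\lambda_tr_t\le10k\rho_t$. At saturated levels, $G_t^K\le3\rho_t$.*

*Proof.* On the event defining $\rho_t$, some $j\in C\setminus\{I\}$ satisfies $l_I\le t<u_j$. Integrating over $t$ for each menu proves the first claim.

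Fix $t$ and drop the subscript. Set $a=(K-1)m/G$ and $b=Kr/G$. Assign the active actions alternately to two groups, in order of decreasing mass. The first group has mass at least $m/2$, and the second has mass at least $r/2$.

Condition on all draws having $l_j\le t$, an event of probability $G^K$. The draws remain independent. Require the first $\lfloor K/2\rfloor$ draws to hit the first group and the other $\lceil K/2\rceil$ draws to hit the second. Since $1-(1-p)^n\ge np/(1+np)$,

$$
\rho\ge G^K\frac a{4+a}\,\frac b{4+b}. \tag{5}
$$

Also,

$$
\lambda r=G^Kb\,[1-(1-m/G)^{K-1}]\le G^Kb\min\{1,a\}\le G^Kb\,\frac{5a}{4+a}\le5(4+b)\rho .
$$

This is at most $10k\rho$ when $b\le k$. If $b>k\ge8$, then $a\ge b/2>4$, and (5) gives $\rho\ge G^K/3$. ∎

### A.2 Removing the cost at saturated levels

Define

$$
\Phi(z)=f(z)+\int_{t\text{ saturated}}(G_t-y_t(z))^K\,dt .
$$

Given $z$, let $z'_i=\max\{z_i,\xi_i\}$, where the $\xi_i$ are independent Bernoulli$(\theta)$ variables. The first step below is a levelwise form of the standard sampling inequality for nonnegative submodular functions (Feige et al., 2011).

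**Lemma 6.** *For every $z$, $\mathbb Ef(z')\ge(1-\theta)\Phi(z)-\theta R$. Consequently,*

$$
R\le\max_z\Phi(z)\le\frac{1+\theta}{1-\theta}R. \tag{6}
$$

*Proof.* Fix a menu. Its selected value is unchanged with probability at least $1-\theta$, and its maximum value cannot decrease. Hence each of the events $\{v_I\le t<\max_Cv\}$ and $\{v_I\le t\}$ survives with probability at least $1-\theta$. The probability of the first is the integrand of $\Phi$ at unsaturated levels. The probability of the second is its integrand at saturated levels. Therefore $\mathbb E\Phi(z')\ge(1-\theta)\Phi(z)$.

At a saturated level, put $a_i=K\beta_i/G_t$. Then

$$
\sum_{i\text{ active}}\min\{1,a_i\}\ge k .
$$

Indeed, if a light action has $a_i\ge1$, so do all $k$ heavy actions. Otherwise the light actions contribute $Kr_t/G_t>k$. Using $z'\ge\xi$ and $1-e^{-a}\ge\min\{1,a\}/2$, we obtain

$$
\mathbb E(G_t-y_t(z'))^K\le G_t^K\prod_{i\text{ active}}\bigl[1-\theta(1-e^{-a_i})\bigr]\le G_t^Ke^{-\theta k/2}.
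$$

By Lemma 5 and (1), the integral of this over saturated levels is at most $12e^{-\theta k/2}R\le\theta R$. This proves the first claim. Then (6) follows from $\Phi\ge f$ and $\mathbb Ef(z')\le R$. ∎

### A.3 Stretching the axis and aligning the intervals

Subtract the tangent at zero from the convex cost:

$$
\phi_t(y)=(G_t-y)^K-G_t^K+KG_t^{K-1}y .
$$

On $[0,m_t]$ this function is convex, with $\phi_t(0)=0$ and $0\le\phi_t'\le\lambda_t$. By (2),

$$
\Phi(z)=\Phi(0)+\sum_ip_iz_i-\int_{\mathcal T}\phi_t(y_t(z))\,dt, \tag{7}
$$

where

$$
p_i=-w_i(u_i-l_i)+\beta_i\int_{\mathcal T\cap[l_i,u_i)}KG_t^{K-1}\,dt .
$$

Change coordinates by $x(t)=\int_{\tau\in\mathcal T,\ \tau<t}\lambda_\tau\,d\tau$. This collapses only saturated cells and cells without active actions, neither of which contributes to the integral in (7). On the other cells, set $g_x=\phi_t/\lambda_t$. Outside their images, set $g_x=0$. Each $g_x$ vanishes at zero and is 1-Lipschitz for loads between zero and the active mass.

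Action $i$ now occupies $X_i=[x(l_i),x(u_i))$. Let $\Lambda_i\subseteq X_i$ be the set on which it is light, and let $L_i=|\Lambda_i|$. The labels heavy and light always refer to the original instance. Lemma 5 gives

$$
W:=\sum_i\beta_iL_i=\int_{\mathcal T}\lambda_tr_t\,dt\le10k\Gamma. \tag{8}
$$

Actions with empty $X_i$ occur only in the linear term. If every $X_i$ is empty, then $\Phi$ is affine, and we pass to Section A.6 with $\widehat\Phi=\Phi$.

Otherwise let $H_*=D\max_i|X_i|$. Call $H_*2^{-j}$, for integers $j\ge0$, the *dyadic lengths*. For a shift $a\in\{0,\dots,D\}$, the grid of dyadic length $H$ is $aH_*/(D+1)+H\mathbb Z$. For a fixed shift, any two half-open grid intervals are nested or disjoint.

For nonempty $X_i$, let $H_i$ be the dyadic length in $[D|X_i|,2D|X_i|)$. Action $i$ is *retained* if $X_i$ lies in one grid interval of length $H_i$, which we call its *home*. Otherwise it is *cut*.

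For retained $i$ with $L_i>0$, let $\Delta_i$ be the dyadic length in $(L_i/(2D),L_i/D]$. Form $X_i'\subseteq X_i$ by rounding both endpoints inward to the grid of length $\Delta_i$. If $L_i=0$, set $X_i'=X_i$.

**Lemma 7.** *One can compute a shift and coefficients $p_i'$ such that*

$$
\Phi'(z)=\Phi(0)+\sum_ip_i'z_i-\int g_x\Bigl(\sum_{i\text{ retained}}\beta_iz_i\mathbf 1_{X_i'}(x)\Bigr)dx
$$

*satisfies $|\Phi'(z)-\Phi(z)|\le42k\Gamma/D$ for every $z$.*

*Proof.* Delete the cut actions from the load one at a time. Let $\mathcal T_i$ be the set of unsaturated levels where $i$ is heavy. When deleting $i$, set $p_i'=p_i-\int_{\mathcal T_i}\phi_t(\beta_i)\,dt$. For actions that are not cut, keep $p_i'=p_i$.

A deletion changes nothing if $z_i=0$, so suppose $z_i=1$. The current load $y$ of the other actions lies in $[0,m_t-\beta_i]$. Where $i$ is light, the integrand changes by at most $\lambda_t\beta_i$. Where it is heavy, convexity bounds the change by

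$$
0\le\phi_t(y+\beta_i)-\phi_t(y)-\phi_t(\beta_i)\le e_{i,t},
$$

where $e_{i,t}$ is the value at $y=m_t-\beta_i$:

$$
e_{i,t}=G_t^K-(G_t-\beta_i)^K-(G_t-m_t+\beta_i)^K+(G_t-m_t)^K .
$$

By inclusion–exclusion, this is the probability that all draws have $l_j\le t$ and that both $i$ and another active action are drawn. Thus $e_{i,t}\le\rho_t$. Deleting $i$ changes the objective by at most $c_i=\beta_iL_i+\int_{\mathcal T_i}e_{i,t}\,dt$. At most $k$ actions are heavy at any level, so

$$
\sum_ic_i\le W+k\Gamma\le11k\Gamma .
$$

Since $D+1$ is odd, multiplication by $2^j$ permutes the residues modulo $D+1$. The $D+1$ shifted grids of length $H_i$ therefore partition $\frac{H_i}{D+1}\mathbb Z$. As $|X_i|\le H_i/D$, the interval $X_i$ contains at most two points of this set. Hence at most two shifts cut $i$. Choose the shift that minimizes $\sum_{i\text{ cut}}c_i$. By averaging, this sum is at most $22k\Gamma/D$.

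Finally, replacing each $X_i$ by $X_i'$ changes the load in $L^1(dx)$ by at most $\sum_i2\beta_iL_i/D\le20k\Gamma/D$. Loads stay between zero and the active mass, so the Lipschitz bound completes the proof. ∎

### A.4 Few intervals need fine resolution

There are at most $A$ distinct homes, and they form a forest under inclusion. For a home $N$, let $\mathcal H_N$ be the set of retained actions whose homes contain or equal $N$. The endpoints of the intervals $X_i'$, $i\in\mathcal H_N$, divide $N$ into *pieces*. For $\mathcal B\subseteq\mathcal H_N$, write $\mathcal B(x)=\{i\in\mathcal B:x\in X_i'\}$. This set is constant on each piece.

For a set $S$ of actions, let $\operatorname{top}(S)$ consist of its first $2k$ members in the mass order, or all of $S$ if it is smaller. Let $\bar r(S)$ be the mass of the other members. For disjoint sets,

$$
\operatorname{top}(S\cup S')\subseteq\operatorname{top}(S)\cup\operatorname{top}(S'),\qquad
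\bar r(S)+\bar r(S')\le\bar r(S\cup S'). \tag{9}
$$

Put $E_N=\int_N\bar r(\mathcal H_N(x))\,dx$ and $\nu=1+\lceil\log_2(4DA)\rceil$.

**Lemma 8.** *Every home has at most $9D^2$ pieces, and $\sum_NE_N\le\nu W$.*

*Proof.* Fix $N$ and set $\kappa=|N|/(4D)$. Every $i\in\mathcal H_N$ has $|X_i|>H_i/(2D)\ge2\kappa$. We first show:

> $(*)$ At any point $x$, all but at most $2k$ of the actions $i\in\mathcal H_N$ with $x\in X_i$ satisfy both $x\in\Lambda_i$ and $L_i\ge\kappa$.

Each such $X_i$ contains $[x-\kappa,x]$ or $[x,x+\kappa]$. Among the actions whose intervals contain a given one of these segments, all but the first $k$ in the mass order are light on the whole segment. This proves $(*)$.

*Number of pieces.* If $L_i\ge\kappa$, then $\Delta_i>|N|/(8D^2)$. Both are dyadic lengths, so the endpoints of $X_i'$ lie on the grid that divides $N$ into $8D^2$ equal parts.

Now consider the actions $i\in\mathcal H_N$ with $L_i<\kappa$ whose intervals meet $N$. Since $|X_i|>|N|/(2D)$, each such interval contains one of the $2D+1$ equally spaced points of the closure of $N$, including its ends. By $(*)$, there are at most $2k(2D+1)$ of these actions. The number of pieces is therefore at most $8D^2+4k(2D+1)\le9D^2$, since $D\ge12k$.

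*Sum over homes.* The quantity $\bar r(S)$ is the least mass that can remain after deleting at most $2k$ members of $S$. Thus $(*)$ gives

$$
\sum_NE_N\le\sum_i\beta_i\sum_{N:\,|N|\le4DL_i}|\Lambda_i\cap N| .
$$

Fix $i$. Homes of length at most $L_i/A$ contribute at most $L_i$ in total to the inner sum. The other homes in that sum have at most $\nu-1$ different lengths. Homes of equal length are disjoint, so each length contributes at most $L_i$. The inner sum is at most $\nu L_i$, as required. ∎

### A.5 The dynamic program

Set $n=D\nu^2$ and $\Sigma=\bigl(4^k(n+1)\bigr)^{9D^2}$.

**Lemma 9.** *There is a function $\widehat\Phi$ with $|\widehat\Phi(z)-\Phi'(z)|\le10k\Gamma/D$ for every $z$. Its maximum and a maximizer can be computed in $A\,\Sigma^{O(1)}$ operations.*

*Proof.* **Profiles.** For a set $S$ of actions, define

$$
Y(S)=\Bigl\{\sum_{i\in S}\beta_i\zeta_i:\ \zeta\in[0,1]^S,\ \zeta_i\in\{0,1\}\text{ for }i\in\operatorname{top}(S)\Bigr\}.
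$$

This set lies between zero and the mass of $S$. By (9), $Y(S)+Y(S')\subseteq Y(S\cup S')$ for disjoint sets. The *net* of $Y(S)$ consists of the points

$$
\sum_{i\in T}\beta_i+\frac jn\,\bar r(S),\qquad T\subseteq\operatorname{top}(S),\quad j=0,\dots,n .
$$

It is a subset of $Y(S)$ with at most $4^k(n+1)$ points. Every point of $Y(S)$ is within $\bar r(S)/n$ of it.

For $\mathcal B\subseteq\mathcal H_N$, a *$\mathcal B$-profile on $N$* is a function that is constant on each piece and takes its value at $x$ in $Y(\mathcal B(x))$. Profiles of disjoint sets add to a profile of their union. The operation $\operatorname{round}$ moves each value to the nearest net point, with ties going down. It changes a $\mathcal B$-profile by at most $n^{-1}\int_N\bar r(\mathcal B(x))\,dx$ in $L^1$. By Lemma 8, there are at most $\Sigma$ rounded $\mathcal B$-profiles.

**The rounded objective.** Place the actions whose home is exactly $N$ at the leaves of a binary tree of depth at most $\lceil\log_2A\rceil$. Given $z$, assign the profile $\beta_iz_i\mathbf 1_{X_i'}$ to leaf $i$. Assign to each internal vertex the rounded sum of its children's profiles, where $\mathcal B$ is its set of leaves. Call the root's profile $\eta_N(z)$.

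Now pass down the forest of homes and define

$$
\psi_N(z)=\operatorname{round}\bigl(\psi_{\operatorname{parent}(N)}(z)|_N+\eta_N(z)\bigr). \tag{10}
$$

The parent term is zero at a root. The set $\mathcal H_N$ is the disjoint union of the parent's set and the actions with home $N$. Also, the pieces of $N$ refine those of its parent. Hence (10) defines a rounded $\mathcal H_N$-profile.

Let $N^\circ$ be $N$ with its child homes removed, and set

$$
\widehat\Phi(z)=\Phi(0)+\sum_ip_i'z_i-\sum_N\int_{N^\circ}g_x\bigl(\psi_N(z)(x)\bigr)\,dx .
$$

**Error.** If $x\in N^\circ\cap X_i'$, then the home of $i$ contains $N$. Outside all homes the load is zero. Without rounding, the construction would therefore give exactly $\Phi'$.

Vertices at the same depth in the binary tree of $N$ have disjoint leaf sets. By (9), their rounding errors total at most $E_N/n$ in $L^1$. Counting all depths and (10), the errors introduced at $N$ total at most $\nu E_N/n$.

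At any point $x$, the final load error is at most the sum of the errors introduced at $x$ by the homes that contain it. All profile values lie in the range where $g_x$ is 1-Lipschitz. Lemma 8 and (8) now give

$$
|\widehat\Phi(z)-\Phi'(z)|\le\frac\nu n\sum_NE_N\le\frac WD\le\frac{10k\Gamma}D .
$$

**Optimization.** At each vertex of each binary tree, store for every attainable profile the largest value of $\sum p_i'z_i$ over assignments to its leaves that produce that profile. A vertex's table is obtained by trying all pairs of entries from its children. Write $T_N(\eta)$ for the root table.

For each rounded profile $\psi$ of the parent of $N$, compute from the bottom up

$$
V_N(\psi)=\max_\eta\Bigl\{T_N(\eta)-\int_{N^\circ}g_x(\psi'(x))\,dx+\sum_{N'\text{ child of }N}V_{N'}(\psi')\Bigr\},
$$

where $\psi'=\operatorname{round}(\psi|_N+\eta)$. Different child subtrees involve disjoint variables, and they depend on their ancestors' choices only through $\psi'$. Induction gives

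$$
\max_z\widehat\Phi(z)=\Phi(0)+\sum_{i\text{ not retained}}(p_i')_++\sum_{N\text{ root}}V_N(0).
$$

Backtracking gives a maximizer.

**Cost.** Sorting the homes builds the forest in $O(A\log A)$ operations, and $\Sigma\ge\log_2A$. The piece boundaries of a home come from its parent's boundaries and its own actions. A net is determined by a total mass and a list of at most $2k$ actions. These summaries merge under disjoint union.

The trees and the forest have $O(A)$ vertices and edges in total, and each requires $\Sigma^{O(1)}$ table work. For the integrals, cut the line at all cell boundaries, home boundaries, and endpoints of the $X_i'$. This gives $O(A)$ segments, each in at most one $N^\circ$. Every integrand is constant on each segment. The total cost is $A\,\Sigma^{O(1)}$. ∎

### A.6 Proof of Theorem 2

Lemmas 7 and 9, together with (1), give

$$
|\widehat\Phi(z)-\Phi(z)|\le\frac{52k\Gamma}D\le\frac{208kR}D\le\theta R\qquad\text{for all }z .
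$$

Return $U=\max_z\widehat\Phi(z)/(1-\theta)$. By (6) and $\theta\le1/6$,

$$
R\le U\le\frac{1+2\theta}{(1-\theta)^2}R\le\frac{1+2\theta}{1-2\theta}R\le(1+6\theta)R .
$$

This is (3). A maximizer $\hat z$ of $\widehat\Phi$ has $\Phi(\hat z)\ge(1-2\theta)R$. By Lemma 6, the product distribution of $\hat z'$ has expected loss at least $(1-4\theta)R\ge(1-\varepsilon)R$.

It remains to count the preprocessing. Sweep the sorted endpoints while keeping the active actions in a balanced search tree ordered by mass. This finds $G_t$, $m_t$, $r_t$, and the heavy actions on every cell in $O(kA\log 2A)$ operations. Prefix sums give $\Phi(0)$, the $p_i$, and the $X_i$.

There are $O(kA)$ pairs of a cell and a heavy action. Visiting them gives the $c_i$ and the corrections to $p_i$. It also gives each $L_i$, as $|X_i|$ minus the length on which $i$ is heavy. Testing all shifts costs $O(DA)$.

The total cost is thus $A\,\Sigma^{O(1)}$. Substituting $k$, $D$, and $n$ gives the first expression in (4). The second follows from $c\log_2\log_2 2A\le c^2+(\log_2\log_2 2A)^2$. ∎

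### A.7 From two draws to any budget

**Lemma 10.** *Take an instance with $\max_iu_i-\min_il_i\le T$, and let $0<\delta\le1/(2K)$. Multiply its probabilities by $\delta$. Add a lowest-ranked action of probability $1-\delta$ whose upper endpoint is at most $\min_il_i$. With $\alpha=\binom K2\delta^2(1-\delta)^{K-2}$, the new instance satisfies*

$$
0\le R_K^{\rm new}/\alpha-R_2\le K\delta T,\qquad
0\le\Gamma_K^{\rm new}/\alpha-\Gamma_2\le K\delta T .
$$

*Proof.* If an original action is drawn, the added action affects neither the selection nor the maximum value. Menus with at most one original draw have zero loss. Exactly two original draws occur with probability $\alpha$ and reproduce the two-draw problem. The remaining menus have probability at most $\binom K3\delta^3$ and loss in $[0,T]$. These statements hold for every value vector in the box. Finally, $(1-\delta)^{K-2}\ge1/2$ implies $\binom K3\delta^3/\alpha\le K\delta$. ∎

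### A.8 Proof of Proposition 1

For an integer $d\ge2$, take $A=d^2$ equally likely actions with $[l_i,u_i]=[i,i+d]$ and $q_i=i+d/2$. Then

$$
A^2\Gamma_2=2\sum_{j=1}^{d-1}(A-j)(d-j)\ge(A-d)d(d-1).
$$

At a vertex of the box, $(v_j-v_i)_+=(d-i+j)_+\,z_j(1-z_i)$ for $j<i$. Hence

$$
A^2f(z)=\sum_{j<i}(d-i+j)_+|z_j-z_i|+\sum_{j<i}(d-i+j)_+(z_j-z_i).
$$

As in Ai et al. (2023), the weight $(d-i+j)_+$ counts the windows of $d$ consecutive integers that contain both indices. Fewer than $A+d$ windows meet $\{1,\dots,A\}$. Each contains at most $d^2/4$ pairs with $z_i\ne z_j$. The first sum is therefore at most $(A+d)d^2/4$.

In the second sum, the coefficient of $z_j$ is nonpositive for $j\ge d$ and at most $d^2/2$ otherwise. That sum is at most $d^3/2$. Thus $A^2R_2\le(A+3d)d^2/4$, and

$$
\frac{\Gamma_2}{R_2}\ge\frac{4(d-1)^2}{d(d+3)}\longrightarrow4 .
$$

For general $K$, apply Lemma 10 with the added interval $[-d,0]$ and score $-d/2$. Let $\delta\to0$ and then $d\to\infty$. The matching upper bound is (1). ∎

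### A.9 Proof of Theorem 4

An instance of 3-Partition consists of positive integers $a_1,\dots,a_{3n}$ in $(B/4,B/2)$ with sum $nB$. It asks whether they can be divided into $n$ groups of sum $B$. This problem is NP-hard even when $B$ is bounded by a polynomial in $n$ (Garey & Johnson, 1979).

We first take $K=2$. We use unnormalized masses, since the last expression in (2) is homogeneous of degree two in them.

**Uncertain actions.** For each pair $e=(i,j)$ with $1\le i\le3n$ and $1\le j\le n$, create an action with

$$
\beta_e=a_i,\qquad[l_e,u_e]=[2i,\,6n(j+1)],\qquad q_e=i+3n(j+1).
$$

The scores are distinct integers and equal the midpoints. The total mass is $M=n^2B$, and all intervals lie in $[0,T]$ for $T=6n(n+1)$. Define

$$
\sigma_t=\sum_{e:\,l_e\le t}\beta_e,\qquad
d_t=\sum_{i:\,2i\le t}a_i-B\,\bigl|\{j:6n(j+1)\le t\}\bigr| .
$$

Every lower endpoint precedes every upper endpoint, so $0\le d_t\le\sigma_t\le M$. Comparing jumps shows that $y_t(z)=d_t$ for all $t$ exactly when

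$$
\sum_jz_{(i,j)}=1\ \text{ for every }i,\qquad\sum_ia_iz_{(i,j)}=B\ \text{ for every }j .
$$

These conditions say that $z$ encodes a valid partition.

**Known actions.** At each integer $0,\dots,T$, add an action of mass $2M$ with that known value and score. Then $G_t=2M(\lfloor t\rfloor+1)+\sigma_t$.

Let $\mu_e\in[0,M]$ be the average of $\sigma_t-d_t$ over $[l_e,u_e)$. The average of $G_t-d_t$ over this interval is $2Mq_e+M+\mu_e$. Let $M_e$ be the mass of the uncertain actions with score below $q_e$, and put

$$
\omega_e=M+\mu_e-M_e-\beta_e/2 .
$$

Since $0<M_e+\beta_e/2<M$, we have $0<\omega_e<2M$. Split the known action at $q_e$ into two actions with the same value and score. Use the tie priority to rank mass $\omega_e$ just below $e$ and mass $2M-\omega_e$ just above it. This leaves $G_t$ unchanged.

The mass ranked below $e$ is now $2Mq_e+\omega_e+M_e$. Therefore

$$
w_e=2\beta_e\bigl(2Mq_e+\omega_e+M_e+\beta_e/2\bigr)=\frac{2\beta_e}{u_e-l_e}\int_{l_e}^{u_e}(G_t-d_t)\,dt .
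$$

**The gap.** Substituting into (2) gives

$$
\begin{aligned}
f(z)-f(0)&=-\sum_ez_ew_e(u_e-l_e)+\int\bigl(2G_ty_t-y_t^2\bigr)\,dt\\
&=\int d_t^2\,dt-\int(y_t-d_t)^2\,dt .
\end{aligned}
$$

The function $y_t-d_t$ is integer-valued and constant between consecutive integers. The last integral is thus zero for a valid partition and at least one otherwise.

Normalize by the total mass $Z=M(2T+3)$. With $f(0)$ still denoting the unnormalized value, put $\tau=Z^{-2}\bigl(f(0)+\int d_t^2\,dt\bigr)$. This number is computable in polynomial time and lies in $(0,2T]$. A positive instance has $R_2=\tau$, and a negative instance has $R_2\le\tau-Z^{-2}$.

For fixed $K\ge2$, apply Lemma 10 with $\delta=1/(2KTZ^2)$ and an added action of known value and score $-1$. Positive instances then have $R_K\ge\alpha\tau$. Negative instances have $R_K\le\alpha\bigl(\tau-1/(2Z^2)\bigr)$. These cases are separated by a factor of at least $1+1/(4TZ^2)$.

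Both $T$ and $Z$ are polynomial in $n$, and $n\le A=O(n^2)$. Each $\omega_e$ is an integer multiple of $1/(2(u_e-l_e))$. All input numbers are therefore ratios of polynomially bounded integers, which completes the proof. ∎
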